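\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\newcommand{\J}{\mathcal J}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\lo}{\operatorname{lo}}

\title{Volume Growth and Arrow-Type Impossibility for Modal Judgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In modal judgment aggregation, individuals judge formulas built from one variable by $\Box$ and $\Diamond$, and a fixed Kripke frame determines which judgments are consistent.
Nagai and Ono showed that certain cyclic frames force dictatorship.
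We show that, for the agenda of all such formulas, slow volume growth is a general cause of impossibility.
Regard a connected, locally finite graph as a reflexive and symmetric frame.
If the graph is infinite and has polynomial growth, then every rule satisfying Unanimity and Positive-Negative Neutrality is dictatorial.
Under Unanimity and Independence alone, one individual still dictates almost all formulas on such a graph.
By contrast, majority voting is consistent on every regular tree of degree at least three.
For graphs without dead ends, we determine up to a polynomial factor the least growth at which a unanimous, neutral rule can avoid dictatorship.
It is $q(n)=\exp((\pi/\sqrt3+o(1))\sqrt n)$, the number of partitions of $n$ into distinct parts.
If for some $n$ the ball of radius $n$ about the evaluation world has fewer than $q(n)/n^4$ worlds, then dictatorship is forced.
Conversely, majority voting is consistent on an explicit graph without dead ends in which this ball always has at most $4n^3q(n)$ worlds.
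\end{abstract}

\section{Introduction}

When can a group vote on what must be and what may be?
Voting separately on logically related propositions can produce an inconsistent outcome \cite{LP}.
The agendas on which only dictatorships avoid this are known \cite{DL,DH,NP10}.
These characterizations start from the minimally inconsistent subsets of the agenda.
For modal judgments, those subsets are hidden in the geometry of a Kripke frame.

Nagai and Ono \cite{NO} began to study this geometry.
They worked in the language whose formulas are strings of $\Box$ and $\Diamond$ applied to one variable $p$.
For two families of cyclic frames, and for the agendas generated by $\Box^jp$ and by $(\Box\Diamond)^j\Box p$, they proved that Unanimity and Positive-Negative Neutrality force dictatorship.
Their proof relies on translations of a cycle and on a coprimality condition.
Neutrality is also essential there: on those agendas, it is consistent to accept an unnegated formula exactly when everyone does.

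This leaves two questions.
Which general features of a frame cause impossibility?
How much of the impossibility remains under the Arrovian axioms of Unanimity and Independence?

We study these questions for the agenda of \emph{all} genuinely modal formulas of the same language.
Our main frames are connected, locally finite graphs, read as reflexive and symmetric relations.
Such relations are a standard model of indiscriminability \cite{Wil}.
The feature that we identify is the number $v(n)$ of worlds within $n$ steps of the evaluation world.

The mechanism is a shortage of worlds.
If a unanimous, neutral rule avoids dictatorship, then any family of pairwise logically independent formulas is jointly independent.
Formulas of depth at most $n$ depend on only $v(n)$ truth values, so such a family of them has at most $v(n)$ members.
The difficulty is to find large families in a graph about which almost nothing is known.
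For sharpness, one must also build a small graph on which every valuation is under control.

\medskip
\noindent\textbf{Our contributions.}
\begin{enumerate}
\item \textbf{Impossibility on every infinite graph of polynomial growth.}
On such a graph, Unanimity and Positive-Negative Neutrality force dictatorship.
Under Unanimity and Independence, one individual dictates a proportion $1-o(1)$ of the formulas of depth $n$.
The first statement also holds for finite graphs that are small relative to their diameter.
(Theorem~\ref{th:graph})

\item \textbf{Impossibility below a partition threshold.}
Suppose that the graph has no dead ends, so that every world has a neighbor farther from the evaluation world.
Then the first statement holds as soon as $v(n)<q(n)/n^4$ for one $n$, where $q(n)$ counts partitions of $n$ into distinct parts.
This also applies to many directed frames.
The second statement holds on graphs without dead ends whenever $\ln v(n)=o(\sqrt n)$.
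(Theorem~\ref{th:ruled})

\item \textbf{Majority voting at the threshold.}
Majority voting is consistent on rooted trees in which every vertex has at least two children.
It is also consistent on an explicit graph without dead ends that has $v(n)\le4n^3q(n)$.
Thus the first bound in Contribution 2 is optimal up to a polynomial factor, and $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in the second.
(Theorem~\ref{th:majority})
\end{enumerate}
For example, one and the same agenda admits majority voting on a free group of rank two, while Unanimity and Positive-Negative Neutrality force dictatorship on every lattice $\Z^d$.
Our agenda is larger than those in \cite{NO}, so our theorems do not formally contain theirs.
Appendix~\ref{app:related} credits the other ideas that we use.

\section{Preliminaries}

Subsection~\ref{sub:modal} fixes the language and the frames, and Subsection~\ref{sub:ja} fixes the aggregation setting.

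\subsection{Modal Logic}\label{sub:modal}

\paragraph{Frames and growth.}
Throughout, a \emph{frame} is a triple $(W,R,o)$ in which $o\in W$, the relation $R$ is reflexive, and each successor set $R(w)$ is finite.
Let $B(w,n)$ be the set of worlds reachable from $w$ in at most $n$ steps.
Put $B_n=B(o,n)$ and $v(n)=|B_n|$.
The frame has \emph{polynomial growth} if $v(n)=O(n^\delta)$ for some $\delta$.

A \emph{graph frame} is a frame that is also symmetric and connected.
We equip it with the graph distance.
It has \emph{no dead ends} if every world has a neighbor farther from $o$.

\paragraph{Words and semantics.}
For $V\subseteq W$, let
\[
\Box V=\{w\mid R(w)\subseteq V\},\qquad \Diamond V=\{w\mid R(w)\cap V\ne\varnothing\}.
\]
A \emph{word} $\alpha\in\{\Box,\Diamond\}^*$ acts by composition, with its rightmost letter acting first.
The formula $\alpha p$ is true at $w$ under the valuation $V$ exactly when $w\in\alpha V$.
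This depends only on $V\cap B(w,|\alpha|)$.
Every word acts monotonically and fixes $\varnothing$ and $W$.
Reflexivity gives $\Box V\subseteq V\subseteq\Diamond V$.
In a graph frame, we also have
\begin{equation}\label{eq:adj}
\Diamond^m\Box^mV\subseteq V\subseteq\Box^m\Diamond^mV,\qquad
\Box^m\Diamond^m\Box^m=\Box^m,\qquad
\Diamond^m\Box^m\Diamond^m=\Diamond^m.
\end{equation}
The inclusions follow from symmetry, and the identities follow from the inclusions.

We write $\alpha\le\beta$ if $o\in\alpha V$ implies $o\in\beta V$ for all $V$.
An \emph{antichain} is a set of words that are pairwise incomparable under $\le$.
The word $\bar\alpha$ is obtained from $\alpha$ by exchanging $\Box$ and $\Diamond$.

\subsection{Judgment aggregation}\label{sub:ja}

\paragraph{Agenda and rational judgment sets.}
The agenda consists of $\alpha p$ and $\lnot\alpha p$ for all nonempty words $\alpha$.
As in \cite{NO}, a judgment set is \emph{rational} if it is complete and is true at $o$ under some valuation.
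We record only its unnegated part.
The rational judgment sets thus form the family
\[
\J=\{J(V)\mid V\subseteq W\},\qquad J(V)=\{\alpha\text{ nonempty}\mid o\in\alpha V\}.
\]
This family contains $\varnothing$ and the set $\top$ of all nonempty words.
It is closed under the involution $J^*=\{\alpha\mid\bar\alpha\notin J\}$, because $J(V)^*=J(W\setminus V)$.

\paragraph{Rules and axioms.}
Let $N$ be a finite set of at least two individuals.
A \emph{rule} is a map $F:\J^N\to\J$.
We use the following axioms.
\begin{description}
\item[Unanimity.] A formula accepted by all individuals is accepted collectively.
\item[Independence.] The collective judgment on a formula depends only on the set of its supporters.
\item[Positive-Negative Neutrality \cite{NO}.] If the supporters of $\Phi$ in one profile are the supporters of $\lnot\Phi$ in another, then $\Phi$ is accepted in the first exactly when $\lnot\Phi$ is accepted in the second.
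\end{description}
We abbreviate the last axiom to Neutrality.
Applying it twice yields Independence.
For an independent rule, let $\D_\alpha$ be the family of sets $S\subseteq N$ such that $\alpha p$ is accepted when its set of supporters is $S$.
Unanimity says that $N\in\D_\alpha$ and $\varnothing\notin\D_\alpha$.
Neutrality says that $\D_\alpha$ contains exactly one of $S$ and $N\setminus S$, for every $S$.

\paragraph{Dictatorship.}
An individual $i$ \emph{forces} $\alpha$ if every set containing $i$ lies in $\D_\alpha$, and \emph{vetoes} $\alpha$ if every set in $\D_\alpha$ contains $i$.
If $i$ forces $\alpha$ and $i'$ vetoes it, then $i=i'$, and we say that $i$ \emph{dictates} $\alpha$.
A rule is \emph{dictatorial} if one individual dictates every nonempty word.
It is \emph{almost dictatorial} if one individual dictates a proportion of the $2^n$ words of length $n$ that tends to $1$ as $n\to\infty$.

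A frame is \emph{dictatorial} if, for every $N$, each rule satisfying Unanimity and Neutrality is dictatorial.
It is \emph{majoritarian} if, whenever $|N|$ is odd, formula-wise majority voting maps $\J^N$ into $\J$.

\section{A counting framework for impossibility}\label{sec:framework}

Our framework has two parts.
The first compares words by means of walks on the integers.
The second derives dictatorship from families of words that outnumber the worlds they can see.
The proofs are in Appendix~\ref{app:framework}.

\subsection{Semantic comparison of modal words}

The \emph{walk} of a word starts at height $0$ and reads the word from right to left.
It steps up by one at each $\Diamond$ and down by one at each $\Box$.
We write $\hi(\alpha)$ for its maximum and $-\lo(\alpha)$ for its minimum.
The \emph{record string} $\sigma(\alpha)\in\{0,1\}^*$ lists, in order of time, a $1$ for each new maximum and a $0$ for each new minimum.
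For instance, the walk of $\Diamond^4\Box^3\Diamond$ turns at $1$ and $-2$ and ends at $2$, so its record string is $1001$.

\begin{lemma}\label{lem:sandwich}
In a graph frame, if the walk of $\alpha$ stays in $[-d,u]$ and ends at $h$, then for all $V$,
\[
\Diamond^{d+h}\Box^dV\subseteq\alpha V\subseteq\Box^{u-h}\Diamond^uV.
\]
\end{lemma}

\begin{lemma}\label{lem:compare}
In a graph frame, let $\omega=\omega'\Box^d$ be a word whose walk never exceeds $u$ and ends at $h$.
Suppose that the walk of $\alpha$ reaches $u$ without first going below $-d$, and does not go below $h$ afterwards.
Then $\omega\le\alpha$.
\end{lemma}

\subsection{Counting criteria for dictatorship}

The dichotomy in the next proposition is a version, for our agenda, of the known link between neutral rules and median spaces \cite{NP07,DL}.

\begin{prop}\label{prop:dichotomy}
If $\J$ is closed under binary unions and intersections, then the frame is majoritarian.
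Otherwise, it is dictatorial.
In particular, it is dictatorial if some antichain of nonempty words of length at most $n$ has more than $v(n)$ members.
\end{prop}

Without Neutrality, we need a stronger property than incomparability.

\begin{definition}
A finite set $\C$ of nonempty words is \emph{separated} if for every $\beta\in\C$ there is $J\in\J$ with $J\cap\C=\C\setminus\{\beta\}$.
\end{definition}

Every separated set is an antichain.

\begin{lemma}\label{lem:force}
Let $F$ satisfy Unanimity and Independence.
Let $\C$ be a separated set of words of length at most $n$, with $|\C|>2^{|N|}v(n)$.
Then there are individuals $a$ and $b$ such that, for every nonempty upper bound $\alpha$ of $\C$, individual $a$ forces $\alpha$ and individual $b$ vetoes $\bar\alpha$.
\end{lemma}

\section{Impossibility on graphs of polynomial growth}

Our first theorem assumes nothing about the graph beyond its growth and its diameter.

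\begin{theorem}\label{th:graph}
There is an absolute constant $n_0$ such that the following statements hold for every graph frame.
\begin{enumerate}
\item If for some $n\ge n_0$ the diameter is at least $n$ and $v(n)\le n^{(\ln n)/4}$, then the frame is dictatorial.
\item If the frame is infinite and has polynomial growth, then it is dictatorial, and every rule satisfying Unanimity and Independence is almost dictatorial.
\end{enumerate}
\end{theorem}

The proof uses words with one adjustable parameter at each of $k$ geometric scales.
A net of worlds at a given scale provides valuations that read the corresponding parameter.
The reading depends on the unknown geometry, but a discrete intermediate value argument calibrates it exactly.
This gives the following proposition, which we prove in Appendix~\ref{app:scales}.

\begin{prop}\label{prop:scales}
Let $d,k\ge1$ and $L\ge0$ be integers, and put $K=20(k+1)7^k$.
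Every graph frame of diameter at least $2Kd$ has a separated set of at least
\[
\tfrac12\,d^{k-1}\,7^{(k-1)(k-2)/2}
\]
words with the following properties.
Each has the form $\omega'\Box^d$ and has length at most $L+2Kd$.
Its walk never exceeds $Kd$ and ends at height at most $Kd-L$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:graph}]
(1) Take $d=1$, $L=0$, and the largest $k$ with $2K\le n$.
Then $k\sim\log_7n$.
Proposition~\ref{prop:scales} gives an antichain of words of length at most $n$ whose size is at least $\exp((1-o(1))(\ln n)^2/(2\ln7))$.
Since $2\ln7<4$, Proposition~\ref{prop:dichotomy} applies when $n$ is large.

(2) The frame is dictatorial by (1).
Let $F$ satisfy Unanimity and Independence, and let $v(n)=O(n^\delta)$.
Fix $k>4\delta+1$, and use Proposition~\ref{prop:scales} with $L=d^4$.
For all large $d$, we have $d^{k-1}/2>2^{|N|}v(d^4+2Kd)$.
Lemmas~\ref{lem:compare} and~\ref{lem:force} then give individuals $a(d)$ and $b(d)$ such that, among words of length at most $d^4$,
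\begin{itemize}
\item $a(d)$ forces every word whose walk reaches $Kd$ before $-d$;
\item $b(d)$ vetoes every word whose walk reaches $-Kd$ before $d$.
\end{itemize}
For large $d$, the word $\Box^{K(d+1)+2K^2d}\Diamond^{K(d+1)}$ is forced by $a(d)$ and by $a(d+1)$, and is vetoed by $b(2Kd)$.
Hence $a(d)$ is the same individual $i_0$ for all large $d$.

The walk of a uniformly random word of length $n$ consists of the first $n$ steps of a simple random walk.
Fix $m$, and put $d_j=2^j\lceil n^{1/4}\rceil$ for $1\le j\le m$, so that $n\le d_j^4$.
Consider the exits of the walk from the nested intervals $(-d_j,Kd_j)$.
Given the earlier exits, the $j$th trial starts at height at least $-d_j/2$.
By the gambler's ruin formula, it ends at the top with probability at least $1/(2K+2)$.
The last exit time has expectation $Kd_m^2=O(\sqrt n)$, so it is at most $n$ with probability $1-o(1)$.

Thus $i_0$ forces the word with probability at least $1-(1-1/(2K+2))^m-o(1)$.
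Since $m$ is arbitrary, this probability tends to $1$.
By symmetry, the probability that someone vetoes the word also tends to $1$.
When both events occur, $i_0$ dictates the word.
\end{proof}

\section{Impossibility below the partition threshold}\label{sec:ruled}

When the frame can be measured against a half-line, all scales become available at once.

\begin{definition}
A \emph{ruler of depth $n$} is a sequence of maps $h_t:B_t\to\Z_{\ge0}$, $0\le t\le n$, such that $h_0(o)=0$ and
\[
h_{t+1}(R(w))=\{h_t(w)+1,\ |h_t(w)-1|\}\qquad(t<n,\ w\in B_t).
\]
A frame is \emph{ruled} if it has rulers of every depth.
\end{definition}

\begin{example}
Every graph frame without dead ends is ruled.
Let $h_t(w)$ be the least integer that has the parity of $t$ and is at least the distance $D$ from $o$ to $w$.
The condition holds because the distances from $o$ to the worlds of $R(w)$ form exactly the set $\{D-1,D,D+1\}\cap\Z_{\ge0}$.
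\end{example}

\begin{example}
Let $W$ be a group with identity $o$, and let $R(w)=wA$ for a finite set $A\ni o$.
Suppose that some homomorphism $\chi:W\to\mathbb R$ has $a=\min\chi(A)<b=\max\chi(A)$.
Then the frame is ruled by
\[
h_t(w)=\left|\,2\left\lfloor\frac{\chi(w)-ta}{b-a}\right\rfloor-t\,\right|.
\]
Indeed, one step increases the floor by $0$ or $1$, and both cases occur.
The set $A$ need not be symmetric.
\end{example}

Let $q(n)$ be the number of partitions of $n$ into distinct parts.
It is nondecreasing, and $\ln q(n)\sim\pi\sqrt{n/3}$ \cite{HR}.

\begin{theorem}\label{th:ruled}
The following statements hold.
\begin{enumerate}
\item If for some $n$ a frame has a ruler of depth $n$ and $v(n)<q(n)/n^4$, then it is dictatorial.
\item On a ruled graph frame with $\ln v(n)=o(\sqrt n)$, every rule satisfying Unanimity and Independence is almost dictatorial.
If moreover $v(n)=O(n^\delta)$, then one individual dictates every word $\alpha$ with $\hi(\alpha),\lo(\alpha)\ge\delta+3$.
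\end{enumerate}
\end{theorem}

We derive the theorem from two constructions on a line, which are given in Appendix~\ref{app:line}.

\begin{prop}\label{prop:spiral}
A frame with a ruler of depth $n\ge1$ has an antichain of at least $q(n)/n^4$ words of length $n$.
\end{prop}

\begin{prop}\label{prop:blocks}
Let $j$ be odd and $D$ be even, with $1\le j\le D$ and $2\le M\le D$.
A ruled graph frame has a separated set of at least $M^{j-1}/j$ words of length at most $7j(D+jM)$ such that every word $\alpha$ with $\hi(\alpha)\ge j$ and $\lo(\alpha)\le D$ is an upper bound of the set.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:ruled}]
Statement (1) follows from Propositions~\ref{prop:spiral} and~\ref{prop:dichotomy}.

For (2), let $\Gamma(j,D)$ be the set of words $\alpha$ for which both $\hi(\alpha)$ and $\lo(\alpha)$ lie in $[j,D]$.
It is closed under $\alpha\mapsto\bar\alpha$.
By Proposition~\ref{prop:blocks} and Lemma~\ref{lem:force}, one individual dictates all of $\Gamma(j,D)$ provided that
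\begin{equation}\label{eq:enough}
M^{j-1}/j>2^{|N|}\,v\bigl(7j(D+jM)\bigr).
\end{equation}

Fix an integer $K\ge2$, and take $M=2$ and $D=2Kj$.
The right side of \eqref{eq:enough} is $e^{o(j)}$, so \eqref{eq:enough} holds for all large odd $j$.
The sets $\Gamma(j,4j)$ and $\Gamma(j+2,4j+8)$ intersect, and $\Gamma(j,2Kj)$ contains $\Gamma(j,4j)$.
Hence a single individual $i_0$ dictates $\Gamma(j,2Kj)$ for every $K$ and all odd $j$ that are large enough in terms of $K$.

Now take a random word of length $n$ and an odd $j=\sqrt{n/K}+O(1)$.
By the reflection principle, $\min(\hi,\lo)<j$ has probability $O(j/\sqrt n)$.
By Kolmogorov's inequality, $\max(\hi,\lo)>2Kj$ has probability at most $n/(2Kj)^2$.
The upper limit of the proportion of words not dictated by $i_0$ is therefore $O(K^{-1/2})$.
Since $K$ is arbitrary, it is zero.

Finally, if $v(n)=O(n^\delta)$, fix an odd $j\in(\delta+1,\delta+3]$ and take $M=D$.
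Then \eqref{eq:enough} holds for all large even $D$.
The sets $\Gamma(j,D)$ increase with $D$, so one individual dictates their union.
\end{proof}

\section{Majority voting at the threshold}\label{sec:majority}

We now construct majoritarian frames.
Trees give simple examples, and a finer construction matches Theorem~\ref{th:ruled}.

\begin{theorem}\label{th:majority}
The following statements hold.
\begin{enumerate}
\item The graph frame of a locally finite tree rooted at $o$ is majoritarian if every vertex has at least two children.
\item There is a majoritarian graph frame $H$ without dead ends such that $v(n)\le4n^3q(n)$ for all $n\ge1$.
\end{enumerate}
Consequently, among non-dictatorial graph frames without dead ends, the minimum of $\liminf_{n\to\infty}(\ln v(n))/\sqrt n$ is exactly $\pi/\sqrt3$.
\end{theorem}

\subsection{Labelled frames}

Both constructions use the following analogue of the truth lemma for canonical models.
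An \emph{up-set} of a preordered set is a subset that is closed upwards.

\begin{lemma}\label{lem:label}
Let $\Box$ and $\Diamond$ act on the right of a preordered set $(Q,\preceq)$ by monotone maps.
Let $\lambda:W\to Q$ be such that, for each $w$, the set $\lambda(R(w))$ contains $\lambda(w)\cdot\Box$ as a least element and $\lambda(w)\cdot\Diamond$ as a greatest element.
Then for every up-set $P$, we have $w\in\alpha\,\lambda^{-1}(P)$ if and only if $\lambda(w)\cdot\alpha\in P$.
\end{lemma}

\begin{proof}
We use induction on $|\alpha|$, the empty word being trivial.
For $\alpha=\Diamond\beta$, the left side says that $\lambda(w')\cdot\beta\in P$ for some $w'\in R(w)$.
By monotonicity, this holds exactly when it holds for the greatest label $\lambda(w)\cdot\Diamond$.
The case $\alpha=\Box\beta$ is dual.
\end{proof}

\subsection{A frame of critical growth}

\paragraph{Labels.}
Let $Q=\{0,1\}^*$, with empty string $\varepsilon$.
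Obtain $s\cdot\Diamond$ by changing the first $0$ of $s$ to $1$, or by appending $1$ if $s$ has no $0$.
Define $s\cdot\Box$ in the same way with $0$ and $1$ exchanged.
An extra up-step at the start of a walk creates a record $1$ and cancels the first record $0$, if there is one.
Thus $\sigma(\alpha\Diamond)=\sigma(\alpha)\cdot\Diamond$, and likewise for $\Box$.
It follows that $\sigma(\alpha)=\varepsilon\cdot\alpha$.

For $c\in\{0,1\}$ and $r\ge1$, let $e_{c,r}(s)$ be the number of ones among the first $r$ symbols of $sccc\cdots$.
Write $s\preceq t$ if $e_{c,r}(s)\le e_{c,r}(t)$ for all $c,r$.
Call $s$ and $t$ \emph{close} if $|e_{c,r}(s)-e_{c,r}(t)|\le1$ for all $c,r$.
Changing one symbol, or deleting the last symbol, yields a close string.
The definitions give
\begin{equation}\label{eq:stop}
e_{c,r}(s\cdot\Diamond)=\min\{e_{c,r}(s)+1,r\},\qquad
e_{c,r}(s\cdot\Box)=\max\{e_{c,r}(s)-1,0\}.
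\end{equation}

\paragraph{Worlds.}
Let $\Delta(s)=\{i\mid1\le i<|s|,\ s_i\ne s_{i+1}\}$.
Define the \emph{cost} $\rho(s)$ as $|s|$ plus the sum of all elements of $\Delta(s)$ except the largest.
The worlds of $H$ are the pairs $(s,n)$ with $n\ge\rho(s)$, and $o=(\varepsilon,0)$.
Two worlds $(s,m)$ and $(t,n)$ are related if $s$ and $t$ are close and $|m-n|\le1$.

The next two lemmas are proved in Appendix~\ref{app:H}.
The first says, among other things, that the balls of $H$ have unusually small diameter.
The second uses this property to control arbitrary valuations.

\begin{lemma}\label{lem:geometry}
We have $\rho(s\cdot\Box),\rho(s\cdot\Diamond)\le\rho(s)+1$ for all $s$.
Moreover, $H$ is a graph frame without dead ends.
For all $n\ge1$, it satisfies $v(n)\le4n^3q(n)$, and any two worlds of $B_n$ are at distance at most $n$.
\end{lemma}

\begin{lemma}\label{lem:records}
Suppose that in a graph frame any two worlds of $B_n$ are at distance at most $n$, for every $n$.
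Then for every valuation $V$ there is an up-set $P\subseteq\{0,1\}^*$ such that $o\in\alpha V$ if and only if $\sigma(\alpha)\in P$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:majority}]
(1) Let $Q$ be the set of words, acted on by concatenation.
Put $\alpha\preceq\beta$ if $\alpha p\to\beta p$ is valid on all reflexive symmetric frames.
Label $o$ with the empty word.
Label the children of a vertex labelled $\alpha$ with $\alpha\Box$ and $\alpha\Diamond$, using both labels.

Lemma~\ref{lem:label} applies.
Reflexivity handles a vertex and its children.
The parent is handled by $\alpha\Box\Box\preceq\alpha\preceq\alpha\Box\Diamond$ and $\alpha\Diamond\Box\preceq\alpha\preceq\alpha\Diamond\Diamond$.
Hence every up-set of nonempty words belongs to $\J$.
Conversely, every member of $\J$ is such an up-set.
Up-sets are closed under unions and intersections, so Proposition~\ref{prop:dichotomy} applies.

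(2) Label the world $(s,n)$ of $H$ with $s$.
By Lemma~\ref{lem:geometry} and \eqref{eq:stop}, the pairs $(s\cdot\Box,n+1)$ and $(s\cdot\Diamond,n+1)$ are neighbors of $(s,n)$.
Equation~\eqref{eq:stop} also shows that the action is monotone, and that $s\cdot\Box\preceq t\preceq s\cdot\Diamond$ whenever $t$ is close to $s$.
By Lemma~\ref{lem:label}, the set $\{\alpha\text{ nonempty}\mid\sigma(\alpha)\in P\}$ belongs to $\J$ for every up-set $P$.
By Lemmas~\ref{lem:geometry} and~\ref{lem:records}, $\J$ has no other members.
It is therefore closed under unions and intersections.

The final assertion follows from (2), Theorem~\ref{th:ruled}(1), and the asymptotics of $q(n)$.
\end{proof}

The proof of (1) also shows that the complete judgment sets satisfiable on \emph{some} reflexive symmetric frame are exactly the up-sets of nonempty words.
Majority voting on our agenda is thus consistent with respect to KTB, the logic of these frames.
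The impossibility in Theorem~\ref{th:graph} arises only once a particular geometry is fixed.

\section{Concluding Remarks}

Slow volume growth forces dictatorship for modal judgments on graphs, with no need for cyclic or arithmetic structure.
On graphs without dead ends, the growth needed to escape under Unanimity and Neutrality is $q(n)$, up to a polynomial factor.

Directed frames need some hypothesis such as a ruler.
Take $W=\Z_{\ge0}$, $o=0$, and $R(i)=\{0,\dots,i+1\}$.
Every nonempty word is then equivalent at $o$ to its rightmost block $\Box^m$ or $\Diamond^m$.
Hence $\J$ is a chain, and this frame of linear growth is majoritarian.

Two questions remain open.
When dead ends are allowed, the least growth of an infinite majoritarian graph frame lies between the bounds of Theorems~\ref{th:graph} and~\ref{th:majority}, and we do not know where.
Without Neutrality, we do not know the optimal constant in front of $\sqrt n$, or whether the exceptional formulas in Theorems~\ref{th:graph}(2) and~\ref{th:ruled}(2) can be removed.

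\appendix

\section{Additional background and related work}\label{app:related}

\paragraph{Agenda characterizations.}
Nehring and Puppe \cite{NP07} showed that issue-wise majority voting is consistent exactly on median spaces.
Dietrich and List \cite{DL}, Dokow and Holzman \cite{DH}, and Nehring and Puppe \cite{NP10} identified the interconnections that force dictatorship.
The manipulations of coalitions in Appendix~\ref{app:framework} are standard in that literature.
Our contribution is to connect these conditions with the growth of a frame.

\paragraph{Modal logic in aggregation.}
The closest work is \cite{NO}, from which we take the language, the notion of consistency, and the neutrality axiom.
Its reduction of $\Box\Diamond\Box$ is a shifted form of \eqref{eq:adj}.
Modal logic has also been used to describe aggregation rules \cite{AHW} and properties of aggregated graphs \cite{EG}.
Porello \cite{Por} obtained consistency of majority voting by passing to non-classical logics.

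\paragraph{Iterated operators.}
On a graph, $\Box$ and $\Diamond$ are the erosion and dilation of mathematical morphology.
The words in Appendices~\ref{app:scales} and~\ref{app:line} are variants of alternating sequential filters \cite{Serra}.
Nyberg-Brodda \cite{NB}, using results of Currie and Rampersad and of Rhoades, showed that the monoid presented by the identities in \eqref{eq:adj} has intermediate growth.
That growth is $\exp((1+o(1))\pi\sqrt{2n/3})$.
It counts abstract normal forms, whereas we need words that are incomparable at one world of a given frame, and our constant is different.
Record strings encode the memory states familiar from Preisach hysteresis, and \eqref{eq:stop} is the stop operator of that theory \cite{BS}.
A ruler is a time-dependent form of a bounded morphism \cite{BRV}.

\section{Proofs omitted from Section~\ref{sec:framework}}\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
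We use induction on $|\alpha|$.
For the empty word, the claim is \eqref{eq:adj}.
Suppose that we apply $\Diamond$ at height $h<u$.
The lower bound becomes $\Diamond^{d+h+1}\Box^dV$.
The upper bound becomes $\Diamond\Box^{u-h}\Diamond^uV\subseteq\Box^{u-h-1}\Diamond^uV$.
The case of $\Box$ is dual.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $Y=\Diamond^{u+d}\Box^dV$.
The walk of $\omega'$ never exceeds $u+d$ and ends at $h+d$, so Lemma~\ref{lem:sandwich} gives $\omega V\subseteq\Box^{u-h}Y$.
Write $\alpha=\alpha_1\alpha_2$, where $\alpha_2$ is the part read up to the first visit to $u$.
The same lemma gives $\alpha_2V\supseteq Y$.
The walk of $\alpha_1$ does not go below $-(u-h)$, so the lemma and reflexivity give $\alpha_1Y\supseteq\Box^{u-h}Y$.
\end{proof}

For a set $\C$ of words, call the sets $J\cap\C$ with $J\in\J$ its \emph{traces}.
We use three observations.
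In the last two, the rule satisfies Unanimity and Independence.
\begin{enumerate}
\item[(O1)] If $\C$ is separated, its words have length at most $n$, and its traces are closed under intersection, then $|\C|\le v(n)$.
Indeed, all $2^{|\C|}$ subsets are then traces, while a trace is determined by $V\cap B_n$.

\item[(O2)] If $\alpha\le\beta$, then $\D_\alpha\subseteq\D_\beta$.
To see this, let the members of $S\in\D_\alpha$ submit $\top$ and the others submit $\varnothing$.
If moreover some $J\in\J$ contains $\beta$ but not $\alpha$, then every $T\supseteq S$ lies in $\D_\beta$.
For this, let the members of $T\setminus S$ submit $J$ instead.

\item[(O3)] Suppose that $|S|\ge2$ and that $S$ is a minimal member of $\D_\beta$ for every $\beta\in\C$.
Then the traces of $\C$ are closed under intersection.
Let one member of $S$ submit $J$, the rest of $S$ submit $J'$, and the others submit $\varnothing$.
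The outcome has trace $J\cap J'\cap\C$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
The majority outcome is a finite union of finite intersections of the submitted sets.
This proves the first assertion.

Suppose that a non-dictatorial rule satisfies Unanimity and Neutrality.
We show that $\J$ is closed under both operations.
If $R(o)=\{o\}$, then $\J=\{\varnothing,\top\}$, so assume otherwise.
By Neutrality, every $\D_\alpha$ has size $2^{|N|-1}$.
We have $\Box^m\le\alpha$ whenever $m\ge|\alpha|$, so (O2) shows that all $\D_\alpha$ equal one family $\D$.
The set $J(\{o\})$ contains $\Diamond$ but not $\Box$.
Hence $\D$ is closed under supersets, again by (O2).

If $\D$ contained a singleton, Neutrality would make its element a dictator.
A minimal member of $\D$ therefore has at least two elements.
By (O3), $\J$ is closed under intersection.
The involution $J\mapsto J^*$ then gives closure under union.

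For the last assertion, suppose that $\J$ is closed under both operations, and let $\C$ be an antichain of nonempty words of length at most $n$.
Fix $\beta\in\C$.
For each other $\alpha\in\C$, choose a member of $\J$ containing $\alpha$ but not $\beta$.
Their union has trace $\C\setminus\{\beta\}$.
Thus $\C$ is separated, and (O1) gives $|\C|\le v(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
Choose a minimal member of $\D_\beta$ for each $\beta\in\C$.
More than $v(n)$ words receive the same set $S$, and they form a separated set.
By Unanimity, (O1), and (O3), the set $S$ is a singleton $\{a\}$.
Let $\beta$ be one of these words, and let $J\in\J$ have trace $\C\setminus\{\beta\}$.
This trace is nonempty, so $J$ contains every nonempty upper bound $\alpha$ of $\C$.
By (O2), $a$ forces $\alpha$.

The rule $F^*((J_i)_i)=F((J_i^*)_i)^*$ also satisfies Unanimity and Independence.
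It accepts $\alpha$ with supporters $S$ exactly when $N\setminus S\notin\D_{\bar\alpha}$.
By the first part, some $b$ forces all nonempty upper bounds $\alpha$ under $F^*$.
This means that $b$ vetoes $\bar\alpha$ under $F$.
\end{proof}

\section{Proof of Proposition~\ref{prop:scales}}\label{app:scales}

Put $r_i=7^{i-1}d$ for $1\le i\le k$, $f=7^kd$, and $A=Kd=20(k+1)f$.
Since the diameter is at least $2A$, a geodesic of length $A$ starts at every world.
For integers $x_i\in[r_i,7r_i]$, define
\[
\gamma_i=\Box^{7r_i-x_i}\Diamond^{7r_i}\Box^{x_i},\qquad
\beta=\Box^f\gamma_k\cdots\gamma_1,\qquad
\omega=\Box^L\Diamond^A\beta.
\]
The walk of $\gamma_i$ stays in $[-7r_i,7r_i]$ and ends at $0$.
Hence the walk of $\beta$ stays in $[-f,f]$ and ends at $-f$.
Also, $|\beta|=f+14\sum_ir_i<4f$.
Every such $\omega$ therefore has the required form, length, and walk.
It remains to choose the parameters $x_i$.

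\paragraph{Step 1: Test sets.}
Choose $c\in B_L$ so that $B(c,A)$ is minimal under inclusion among the balls $B(w,A)$ with $w\in B_L$.
On a geodesic from $c$, let $c_i$ be the world at distance $20fi$.
Let $Z_i$ be a maximal subset of $B(c_i,4f)$ whose pairwise distances exceed $7r_i$.
Put $U_i=\Diamond^{3r_i}Z_i\subseteq B(c_i,5f)$.
We claim that
\begin{equation}\label{eq:net}
\Diamond^{7r_i}\Box^{3r_i}U_i\supseteq B(c_i,4f),\qquad \Box^{6r_i+1}U_i=\varnothing.
\end{equation}
The first statement follows from $\Box^{3r_i}U_i\supseteq Z_i$ and the maximality of $Z_i$.
For the second, take $z\in Z_i$ and a world at distance exactly $3r_i+1$ from $z$.
That world is at distance at least $4r_i$ from the rest of $Z_i$, so it lies outside $U_i$.
Thus every world of $U_i$ is within distance $6r_i+1$ of the complement of $U_i$.

\paragraph{Step 2: Calibration.}
Let $y$ be an integer vector with $r_i\le y_i\le2r_i$ for all $i$.
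We choose $x_k,x_{k-1},\dots,x_1$, in this order, so that the resulting word $\beta=\beta_y$ satisfies
\begin{equation}\label{eq:read}
\beta_y\Box^tU_i\ne\varnothing\iff t\le y_i\qquad(1\le i\le k,\ t\ge r_i).
\end{equation}

Fix $i$, write $r=r_i$, and let $V=\Box^tU_i$ with $t\ge r$.
We first show that the smaller scales have no effect.
The walk of $\gamma=\gamma_{i-1}\cdots\gamma_1$ stays in $[-r,r]$ and ends at $0$.
Lemma~\ref{lem:sandwich} and \eqref{eq:adj} give
\[
\Diamond^r\Box^rV\subseteq\gamma V\subseteq\Box^r\Diamond^rV=V.
\]
Applying $\Box^x$ with $x\ge r$ yields $\Box^x\gamma V=\Box^xV$.

The word $\pi=\Box^f\gamma_k\cdots\gamma_{i+1}$ has already been chosen.
For $x_i=x$, the left side of \eqref{eq:read} is therefore equivalent to
\[
T(x,t):\qquad\pi\,\Box^{7r-x}\Diamond^{7r}\Box^{x+t}U_i\ne\varnothing.
\]
By reflexivity, $T(x,t+1)$ implies $T(x,t)$.
For $x<7r$, it also implies $T(x+1,t)$.
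By \eqref{eq:net}, $T(7r,y_i)$ is false.
Also by \eqref{eq:net}, $T(r,y_i)$ is true, since $c_i$ survives the remaining letters, of which there are fewer than $4f$.

Choose $x_i$ so that $T(x_i,y_i)$ is true and $T(x_i+1,y_i)$ is false.
Then $T(x_i,y_i+1)$ is false, which proves \eqref{eq:read}.

\paragraph{Step 3: Combining the tests.}
Let $Z=W\setminus B(c,A)$.
For a vector $z$ in the same range as $y$, define
\[
V_z=\Diamond^fZ\ \cup\ \bigcup_{i=1}^k\Box^{z_i+1}U_i.
\]
The pairwise distances between these $k+1$ pieces exceed $8f$.
Since $|\beta_y|<4f$, the word $\beta_y$ acts on each piece separately.
Lemma~\ref{lem:sandwich} and \eqref{eq:adj} give
\[
Z\subseteq\beta_y\Diamond^fZ\subseteq\Box^{2f}\Diamond^{2f}Z,
\]
and hence $\Diamond^A\beta_y\Diamond^fZ=\Diamond^AZ$.
Consequently,
\[
\Diamond^A\beta_yV_z=\Diamond^A(Z\cup Y),\qquad
Y=\bigcup_i\beta_y\Box^{z_i+1}U_i\subseteq\bigcup_iB(c_i,9f)\subseteq B(c,A).
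\]

Put $\omega_y=\Box^L\Diamond^A\beta_y$.
If $Y=\varnothing$, then $c\notin\Diamond^A(Z\cup Y)$, so $\omega_y\notin J(V_z)$.
Suppose that $Y\ne\varnothing$, and let $w\in B_L$.
If $B(w,A)$ misses $Z$, then it equals $B(c,A)$ by minimality, and so it meets $Y$.
Thus $\omega_y\in J(V_z)$.
Together with \eqref{eq:read}, this gives
\[
\omega_y\notin J(V_z)\iff y_i\le z_i\text{ for all }i.
\]

Vectors with a fixed coordinate sum therefore give distinct words that form a separated set.
For a suitable sum, their number is at least
\[
\frac{\prod_i(r_i+1)}{1+\sum_ir_i}\ \ge\ \frac12\prod_{i<k}r_i=\tfrac12\,d^{k-1}\,7^{(k-1)(k-2)/2}.
\]
This completes the proof.\qed

\section{Proofs omitted from Section~\ref{sec:ruled}}\label{app:line}

We let words act on subsets of $\Z$ through the relation $|x-x'|=1$.
Let $Y\subseteq n+2\Z$ satisfy $Y=-Y$.
Given a ruler of depth $n$, put $V=h_n^{-1}(Y)$.
Induction on $|\beta|$ shows that $w\in\beta V$ if and only if $h_t(w)\in\beta Y$, for $w\in B_t$ and $|\beta|=n-t$.
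In particular,
\[
o\in\alpha V\iff0\in\alpha Y\qquad(|\alpha|=n).
\]
For words of a common length $n$, it thus suffices to construct symmetric subsets of $n+2\Z$.

Such a set divides its parity class into maximal runs.
We call the runs inside the set \emph{islands} and the others \emph{gaps}.
The \emph{size} of a run is its number of points.
The central run may have any size whose parity differs from that of $n$.

The operator $\Diamond$ switches the parity class, enlarges each finite island by one point, and shrinks each finite gap by one point, keeping their centers.
When a gap vanishes, its neighbors merge.
The operator $\Box$ does the opposite.
Hence $\mathsf O_m=\Diamond^m\Box^m$ deletes the islands of size at most $m$, and $\mathsf C_m=\Box^m\Diamond^m$ fills the gaps of size at most $m$.
Neither changes anything else.

\begin{proof}[Proof of Proposition~\ref{prop:spiral}]
To a partition $a_1>a_2>\dots>a_k$ of $n$, assign the word $\Diamond^{a_1}\Box^{a_2}\Diamond^{a_3}\cdots$.
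Its record string has runs of lengths $a_k,a_{k-1}-a_k,\dots,a_1-a_2$, and so determines the partition.
Its walk first reaches its maximum at the last step.

For such a word $\alpha$, let $E(\alpha)$ be the set of integer pairs $(a,b)\in[1,\hi(\alpha)]\times[1,\lo(\alpha)]$ such that the walk reaches $a$ before $-b$.
The values $\hi(\alpha)$ and $\lo(\alpha)$ and the set $E(\alpha)$ determine $\sigma(\alpha)$.
The triple $(\hi(\alpha),\lo(\alpha),|E(\alpha)|)$ takes at most $n\cdot n\cdot n^2$ values.
It therefore suffices to show that $\alpha\not\le\beta$ for distinct words $\alpha,\beta$ of this form with the same triple.

Choose $(a,b)\in E(\alpha)\setminus E(\beta)$.
Since the maximum is reached last, we have $a<\hi(\alpha)$.
Let $Y$ have a central gap of size $a$ or $a+1$, as parity requires.
On both sides, let islands of size $b$ alternate forever with gaps of size $a$.

The walk of $\beta$ reaches $-b$ before $a$.
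At that moment all islands vanish, so $\beta Y=\varnothing$.
The walk of $\alpha$ reaches $a$ before $-b$.
At that moment all gaps vanish, except possibly the central one, which vanishes when the walk reaches $a+1$.
Thus $0\in\alpha Y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Put $m_i=D+iM$ for $0\le i\le j$.
For $x\in\{0,\dots,M-1\}^j$, define
\[
\beta_x=\Box^D\gamma_j\cdots\gamma_1,\qquad
\gamma_i=\mathsf O_{m_i}\mathsf C_i\mathsf O_{m_i-x_i}.
\]
The length of $\beta_x$ is $D+\sum_i(4m_i+2i-2x_i)$.
It is even, is at most $7j(D+jM)$, and depends only on $\sum_ix_i$.
The word ends in $\Box^D$, and its walk never exceeds $j$ and ends at $-D$.
Lemma~\ref{lem:compare} gives the assertion about upper bounds.

For $y\in\{0,\dots,M-1\}^j$, let $Y_y\subseteq2\Z$ be the symmetric set whose runs, read outward from the center, are
\[
G_j,\ I_j,\ G_{j-1},\ I_{j-1},\ \dots,\ G_1,\ I_1,\ \text{an infinite gap}.
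\]
Here $G_i$ is a gap of size $i$, and $I_i$ is an island of size $m_i-y_i>m_{i-1}$.
The central gap $G_j$ has odd size, as required.
The factor $\gamma_i$ neither fills $G_l$ nor deletes $I_l$ when $l>i$.

Suppose that $x_i\le y_i$ for all $i$.
Then the first operator applied in $\gamma_i$ deletes $I_i$, and $G_i$ joins the infinite gap.
In the end, $\beta_xY_y=\varnothing$.

Otherwise, let $i$ be least with $x_i>y_i$.
The island $I_i$ survives $\mathsf O_{m_i-x_i}$, and $\mathsf C_i$ fills $G_i$.
If $i<j$, this merges $I_i$ with $I_{i+1}$ into an island of size greater than $m_{i-1}+m_i\ge m_{i+1}$.
That island survives until $\mathsf C_{i+1}$ fills $G_{i+1}$, and the same argument repeats.
Eventually $\mathsf C_j$ merges the two copies of $I_j$.
The central island then has size greater than $2m_{j-1}\ge m_j$, so it survives $\mathsf O_{m_j}$.
It contains all even points of $[-D,D]$, and hence $0\in\beta_xY_y$.

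Thus $0\notin\beta_xY_y$ exactly when $x_i\le y_i$ for all $i$.
Vectors with a fixed coordinate sum give a separated set of words of a common length.
There are at most $jM$ possible sums, so one such set has at least $M^{j-1}/j$ members.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:majority}}\label{app:H}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
We start with three facts about the cost.
\begin{enumerate}
\item[(a)] \emph{Acting by one letter raises the cost by at most one.}
If a symbol is appended, then $\Delta$ stays empty.
Otherwise, the length is unchanged, and either $\Delta$ loses elements, or its least element increases by one, or it gains the element $1$.

\item[(b)] \emph{Deleting the last symbol lowers the cost by at least one.}
The length drops, and $\Delta$ gains no element.

\item[(c)] \emph{For either $c\in\{0,1\}$, the symbols of $s$ other than $c$ can be changed to $c$, one at a time, without ever raising the cost.}
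If the current string ends in $c$, change the last symbol other than $c$.
Otherwise, change the first symbol of the final run.
Each change moves the largest element of $\Delta$ while keeping it largest, or removes elements, or leaves $\Delta$ with at most one element.
\end{enumerate}
Fact (a) is the first assertion of the lemma.

Call $n$ the \emph{level} of $(s,n)$.
By (b), every world of level $n\ge1$ has a neighbor of level $n-1$; for $s=\varepsilon$, take $(\varepsilon,n-1)$.
The only world of level $0$ is $o$.
Hence $H$ is connected, and the level is the distance from $o$.
The neighbor $(s,n+1)$ of $(s,n)$ shows that there are no dead ends.

A nonempty string $s$ is determined by three pieces of data: its first symbol, the largest element of $\Delta(s)$ if there is one, and the set formed by $|s|$ and the other elements of $\Delta(s)$.
The last is a partition of $\rho(s)$ into distinct parts.
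Each level from $1$ to $n$ therefore has at most $1+2n^2q(n)$ worlds.
Thus $H$ is locally finite, and
\[
v(n)\le1+n+2n^3q(n)\le4n^3q(n).
\]

It remains to join worlds $(s,m)$ and $(t,n)$ with $m\le n$ in at most $n$ steps.
Put $\ell=\min\{|s|,|t|\}$, so that $\ell\le m$.
Let $c$ be a most frequent symbol among the $2\ell$ symbols of the two prefixes of length $\ell$.
Truncate $t$ to length $\ell$, one symbol at a time, and then change it to $c^\ell$ using (c).
Do the same for $s$, and reverse that sequence.
The two applications of (c) take at most $\ell$ steps together.
We obtain a sequence $t=t_0,t_1,\dots$ ending in $s$, in which consecutive strings are close.
Its number of steps is at most
\[
(|t|-\ell)+\ell+(|s|-\ell)=\max\{|s|,|t|\}\le n.
\]
Repeat $s$ so that there are exactly $n$ steps.

Put $n_i=\min\{n,n+m-i\}$ for $0\le i\le n$.
Each string derived from $s$ has cost at most $m\le n_i$.
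If $t_i$ is derived from $t$, then at least $\max\{0,i-\ell\}$ deletions have been made.
By (b) and (c), we then have $\rho(t_i)\le n-\max\{0,i-m\}=n_i$.
Thus the pairs $(t_i,n_i)$ are worlds, and they form the required path.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:records}]
Define sets $L_s,U_s\subseteq W$ by $L_\varepsilon=U_\varepsilon=V$ and, for $\ell=|s|$,
\[
U_{s1}=\Diamond U_s,\quad L_{s1}=\Box^{\ell+1}U_{s1},\qquad
L_{s0}=\Box L_s,\quad U_{s0}=\Diamond^{\ell+1}L_{s0}.
\]
Induction and \eqref{eq:adj} give $U_s=\Diamond^\ell L_s$ and $L_s=\Box^\ell U_s$.

\emph{Truth at $o$ depends only on the record string.}
Let $\sigma(\alpha)=s$, and suppose that the walk of $\alpha$ ends $i$ steps above its minimum.
We claim that
\[
L_s\subseteq\Diamond^iL_s\subseteq\alpha V\subseteq\Box^{\ell-i}U_s\subseteq U_s.
\]
A step that sets no record preserves these inclusions, as in Lemma~\ref{lem:sandwich}.
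A new maximum can occur only when $i=\ell$.
In that case $\alpha V=U_s$, so $\Diamond\alpha V=U_{s1}$, as required.
The case of a new minimum is dual.

Suppose that $o\in U_s$.
Then some $w\in B_\ell$ lies in $L_s$.
By the hypothesis on distances, $B_\ell\subseteq B(w,\ell)\subseteq U_s$, and hence $o\in L_s$.
Put
\[
P=\{s\mid o\in L_s\}=\{s\mid o\in U_s\}.
\]
The claim shows that $o\in\alpha V$ exactly when $\sigma(\alpha)\in P$.
It remains to show that $P$ is an up-set.

\emph{Strings of equal length.}
For $|s|=|t|$, the inclusions $L_s\subseteq L_t$ and $U_s\subseteq U_t$ are equivalent.
They persist when the same symbol is appended to both strings.
We have $U_{s0}=\Diamond^{\ell+1}\Box L_s\subseteq U_{s1}$.
We also have $L_{s10}=\Box^{\ell+2}\Diamond^{\ell+1}L_s\supseteq\Box L_s$, and therefore
\[
U_{s01}=\Diamond^{\ell+2}\Box L_s\subseteq\Diamond^{\ell+2}L_{s10}=U_{s10}.
\]
Thus $P$ is closed under two moves: changing a final $0$ to $1$, and changing a factor $01$ to $10$.

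Let $s\preceq t$ be distinct strings of equal length.
At their first difference, $s$ has a $0$.
Let $r$ be the last position of that run of zeros in $s$.
The prefix of $s$ of length $r$ has fewer ones than that of $t$.
One of the two moves raises this prefix count by one and leaves the other prefix counts of $s$ unchanged.
Repeating this step transforms $s$ into $t$.
Hence $s\in P$ implies $t\in P$.

\emph{Strings of different lengths.}
Since $L_{s0}\subseteq L_s$ and $U_s\subseteq U_{s1}$, we have the implications $s0\in P\Rightarrow s\in P\Rightarrow s1\in P$.
Let $s\preceq t$ and $s\in P$.
If $|t|=|s|+k$, then the coordinates $e_{1,r}$ show that $s1^k\preceq t$.
Since $s1^k\in P$, we get $t\in P$.
If $|s|=|t|+k$, then the coordinates $e_{0,r}$ show that $s\preceq t0^k$.
Hence $t0^k\in P$, and again $t\in P$.
\end{proof}

\end{document}
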